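# Exact Local Minimax Density Estimation in Many Models at Once when Group Membership is Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the density of a test score in a group whose membership is missing at random. The score is bounded and its density in the group is positive. The verification probability is bounded below, and is either known or logistic. We replace the kernel of the inverse probability weighted estimate by a kernel learned from the data. The resulting estimate attains the exact local asymptotic minimax mean integrated squared error over every Sobolev class $W^{s,q}$ with integer $s\ge1$ and $2\le q\le\infty$. When the joint density is smooth in the score, the same estimate attains the exact bound in each of a large family of submodels, without being told which one holds. These bounds can be smaller than the doubly robust one by an arbitrarily large factor. When verification is rare, its probability is known, and the other group has the smoother density, the rate of convergence also improves.

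**Keywords:** kernel smoothing; density; missing membership; exact minimax constant; adaptive estimation

## 1 Introduction

The distribution of a screening score among diseased subjects is a basic description of a diagnostic test. In two-stage studies the score is recorded for everyone, while disease status is verified only for a selected subsample. A kernel estimate based on the verified cases alone is then biased.

Tang, He and Gunzler [18] removed this bias by inverse probability weighting (IPW). Their main theorems show that, with known or logistic verification probabilities, the IPW estimate has the complete-data bias and an inflated variance. Later papers reduced the variance by changing the weights. He, Wang and Tang [9] used a prediction model for disease. Zhang, He, Li and Tang [20] used doubly robust weights. Nielsen [14] compared imputation estimates and derived an optimal one. These analyses concern particular kernel estimates, and their gains rest on a disease model supplied by the analyst.

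We determine the smallest mean integrated squared error (MISE) that any estimate can guarantee, and we attain it without a disease model. We keep the missing data mechanism of [18]. We add the assumptions that the score is bounded and that its density in the group is positive. There are three results.

1. We find the exact local minimax MISE over $W^{s,q}$, for every integer $s\ge1$ and every $2\le q\le\infty$. One estimate attains all these bounds (Theorem 1).
2. If the joint density is smooth in the score, the same estimate attains the exact bound in every submodel that confines rapid variation in the score to a linear space of directions (Theorem 2). In three natural submodels the resulting variance can stay bounded as the verification probability decreases. The IPW and doubly robust variances diverge.
3. If verification is rare, its probability is known, and the other group has the smoother density, the estimate attains the minimax rate. This can be polynomially faster than the rate of the IPW and doubly robust kernel estimates (Corollary 5).

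Several tools come from earlier work. Exact constants for $q=2$ go back to Pinsker [15]. See Golubev [7] for densities, Efromovich and Pinsker [6] for unequal variances, and Efromovich [5] for missing data. Exact results outside the Hilbert case are available for Besov bodies of wavelet coefficients [4, 21]. Low [11] bounded integrated risks by cutting an interval into cells. Our Lemma 4 shows that free and clamped cells give the same constant, which to our knowledge is new for $q>2$. The learned kernel is an instance of linear aggregation [13, 16]. The efficient variances come from the projection calculus of semiparametric theory [2, 17]. Matsuda [12] obtained exact adaptation by sharing information between several Gaussian sequences.

Section 2 sets out notation and the complete-data benchmark. Section 3 gives the estimate and the main theorems. Section 4 treats bandwidth selection and rare verification, Section 5 gives examples, and Section 6 is a discussion. Proofs are in the appendix.

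## 2 Smoothing for Complete Data

Let $Z=(T,\mathbf x,D)$, where $T\in[0,1]$ is the score, $\mathbf x\in\mathbb R^d$ holds the covariates, and $D\in\{0,1\}$ is the membership. Let $g$ be the density of $T$, and $f$ its density given $D=1$. Put
$$p=\Pr(D=1),\qquad a=pf,\qquad b=g-a,\qquad \mu=\Pr(D=1\mid T,\mathbf x).$$
For functions on $[0,1]$ write $\|u\|_r=(\int|u|^r)^{1/r}$, also when $r<1$, and $\|u\|=\|u\|_2$. The risk is $\mathrm{MISE}(\tilde f)=E\|\tilde f-f\|^2$.

Take a second-order kernel $K$, with $R(K)=\int K^2$ and $\mu_2(K)=\int t^2K$. Apart from boundary effects, the classical asymptotic MISE at the best bandwidth is
$$\frac54\Big\{\mu_2(K)^2R(K)^4\|f''\|^2\Big\}^{1/5}\Big(\frac{\int v}{np^2}\Big)^{4/5},\tag{1}$$
where $v=a$ for complete data.

To compare all estimates we need the counterpart of (1) for a smoothness class. Fix an integer $s\ge1$ and $q\in[2,\infty]$. On the Sobolev space $W^{s,q}[0,1]$ use the seminorm $|u|=\|u^{(s)}\|_q$. Put
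$$\kappa=\frac2{2s+1},\qquad \alpha=\frac{s}{s+1/2-1/q},\qquad r_n=n^{-s/(2s+1)}.$$
Let $F(B)$ be the minimax MISE over $\{|u|\le B\}$ in the white noise model $dY=u\,dt+dW$ on $[0,1]$. Lemma 4 shows that
$$\gamma=\gamma_{s,q}=\lim_{B\to\infty}B^{-\kappa}F(B)\tag{2}$$
exists in $(0,\infty)$. It also shows that boundary conditions do not change the limit. Hence Pinsker's theorem [19, Theorem 3.1] gives
$$\gamma_{s,2}=(2s+1)^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)}\Big\}^{2s/(2s+1)},$$
where, in this formula only, $\pi=3.14\ldots$ For a radius $L>0$ and a variance function $v$, define
$$\Gamma(v)=\gamma_{s,q}\,L^{\kappa}\,\|v/p^2\|_\alpha^{s\kappa}.\tag{3}$$
For $s=q=2$, the quantity $r_n^2\Gamma(v)$ has the form (1) with $\|f''\|=L$. Its numerical factor is $0.399$, against $0.436$ for the Epanechnikov kernel. Our larger gains come from changing $v$.

## 3 Kernel Smoothing for Incomplete Data

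Let $V$ indicate verification. We observe $n$ independent copies of $O=(T,\mathbf x,V,VD)$. Assume
$$V\perp D\mid(T,\mathbf x),\qquad \pi=\Pr(V=1\mid T,\mathbf x)\ge\rho,\tag{4}$$
where $\rho>0$ is a known constant. Assume also that $\pi$ is known, or that $\operatorname{logit}\pi$ is linear in $(1,T,\mathbf x)$.

Consider a kernel estimate with weights $w(O_i)$ satisfying $E[w\mid T]=E[D\mid T]$. It obeys (1) with $v$ equal to
$$v_w(t)=g(t)E[w^2\mid T=t].$$
For $w_{\rm IPW}=VD/\pi$ this is
$$v_{\rm IPW}(t)=a(t)E[1/\pi\mid T=t,D=1].$$
This is the variance in Theorems 1 and 2 of [18], with the expectation there read within the group. The doubly robust weight $w_{\rm DR}=\mu+V(D-\mu)/\pi$ gives
$$v_{\rm DR}=a+e\le v_{\rm IPW},\qquad e(t)=g(t)E[(1/\pi-1)\mu(1-\mu)\mid T=t].\tag{5}$$

We now construct the estimate. Split the sample into parts $S_0,S_1,S_2$ of sizes $n_0,n_1,n_2$, with $n_0=n_2=\lfloor n/\log n\rfloor$.

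If $\pi$ is known, put $\hat\pi=\pi$. Otherwise fit the logistic model on $S_0$ by least squares, to within $1/n$, and truncate the fit below at $\rho$. For bounded responses, least squares over a correctly specified class of fixed VC-subgraph dimension has $L^2$ risk $O(\log n_0/n_0)$, uniformly in the design [8, Theorem 11.5]. Thus
$$E\|\hat\pi-\pi\|_{L^2(P)}^2=O(\log^2n/n).\tag{6}$$

The kernel is learned on $S_1$ from three countable collections.

* **Weights.** These are $w=\varphi_1+V(D\varphi_2+\varphi_3)/\hat\pi$, where the $\varphi_j$ are trigonometric polynomials in $(T,\mathbf x)$ with rational coefficients and frequencies.
* **Rules.** These are the maps of sequences $y=(y_k)_{k\ge0}$ given by $\Psi(y)=(y_k1\{k\in S\})_k+G(y)$. Here $S$ is finite, and $G$ reads and writes finitely many coordinates. In those coordinates $G$ is a compactly supported multilinear interpolant of rational values on a grid of rational mesh. Every rule is Lipschitz, and $\sigma\Psi(\cdot/\sigma)$ is again a rule for rational $\sigma>0$.
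* **Dyadic intervals** $J\subset[0,1]$.

Divide $[0,1]$ into $m$ equal cells $I$, and let $\psi_{I,k}$ be the orthonormal Legendre polynomials on $I$. For a triple $(w,\Psi,J)$ put
$$Y^w_{I,k}=\frac1{n_1}\sum_{i\in S_1}w(O_i)\psi_{I,k}(T_i),\qquad 
\Phi_{w,\Psi,J,m}=\frac1{\sqrt{n_1}}\sum_{I\subset J}\sum_k\Psi_k\big(\sqrt{n_1}\,Y_I^w\big)\psi_{I,k}.\tag{7}$$

Fix an enumeration of the triples. Let $\mathcal L$ be spanned by the constant $1$ and by the functions $\Phi_{w,\Psi,J,m}$ for the first $\lceil\log n\rceil$ triples and all $m=2^j\le n$. Its dimension is $O(\log^2n)$. For an orthonormal basis $(\chi_j)$ of $\mathcal L$, let $\hat K(t,t')=\sum_j\chi_j(t)\chi_j(t')$. Our estimate is the IPW estimate on $S_2$ with this kernel:
$$\hat f(t)=\frac{n_2^{-1}\sum_{i\in S_2}V_iD_i\hat\pi_i^{-1}\hat K(t,T_i)}{\max\big\{n_2^{-1}\sum_{i\in S_2}V_iD_i\hat\pi_i^{-1},\ 1/\log n\big\}}.\tag{8}$$
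It does not use $s$, $q$, $L$ or a model for $\mu$.

We measure risk near a fixed law $P_0$, which the estimate does not know. Assume that
$$g_0\text{ is bounded},\qquad p_0>0,\qquad f_0\in W^{s,q},\qquad \min f_0>0.\tag{9}$$
Take any $\delta_n\to0$ with $\delta_nn^{1/(2s+1)}\to\infty$. Let $\mathcal N_n$ consist of the laws, with a mechanism as described above, under which $Z$ has distribution $(1+\eta)\,dP_0$ and
$$\sup|\eta|\le\delta_n,\qquad \sup|\pi-\pi_0|\le\delta_n,\qquad \|(f-f_0)^{(s)}\|_q\le L.$$
In the theorems, $\Gamma$ and the variance functions are evaluated at $P_0$. Infima run over all estimates, including those that know $P_0$ and $\pi$.

**Theorem 1.** *Under (4) and (9), with $\pi$ known or logistic,*
$$\lim_{n\to\infty} r_n^{-2}\sup_{\mathcal N_n}\mathrm{MISE}(\hat f)=\lim_{n\to\infty} r_n^{-2}\inf_{\tilde f}\sup_{\mathcal N_n}\mathrm{MISE}(\tilde f)=\Gamma(v_{\rm DR}).$$

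Theorem 1 requires no smoothness of $\mu$, of $b$ or of the covariate distribution. The bound can be lower when some feature of the joint law varies more slowly in $t$ than $f$ does. We now describe such situations.

Write $y=(\mathbf x,D)$. Suppose that under $P_0$ the vector $Z$ has a density $\ell(t,y)$ with respect to $dt\,\nu(dy)$, that $\ell$ is $s$ times continuously differentiable in $t$, and that
$$\int\sup_t|\partial_t^j\ell(t,y)|\,\nu(dy)<\infty,\qquad 0\le j\le s.\tag{10}$$
Let $\mathcal C^s$ be the set of measurable functions $h(t,y)$ whose $t$-derivatives of orders $0,\dots,s$ are bounded and continuous in $t$.

A *submodel* is a linear space $H\subset\mathcal C^s$ that is closed under multiplication by $C^s$ functions of $T$ and contains at least one of the functions $1$ and $D$. Let $\bar H$ be its closure in $L^2(P_0)$. Let $\mathcal N_n(H,M)$ consist of the laws in $\mathcal N_n$ for which
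$$\eta\in\mathcal C^s,\qquad \sup|\partial_t^s\eta|\le M,\qquad \|\partial_t^s\eta-h\|_{L^\infty(P_0)}\le\delta_n\ \text{ for some }h\in\bar H.$$
Only the highest derivative is tied to $H$, so slowly varying departures are allowed in every direction.

Put
$$Ah=E_0[h\mid O]=Vh+(1-V)E_0[h\mid T,\mathbf x].$$
Let $w_H$ be the projection of $w_{\rm IPW}$ on the closure of $AH$ in $L^2(P_0)$, and let $v_H=v_{w_H}$.

**Theorem 2.** *Assume the conditions of Theorem 1 and (10). For every submodel $H$ and every $M<\infty$, the estimate (8) satisfies*
$$\limsup_{n\to\infty} r_n^{-2}\sup_{\mathcal N_n(H,M)}\mathrm{MISE}(\hat f)\le\Gamma(v_H).$$
*No estimate does better, even with knowledge of $H$:*
$$\lim_{M\to\infty}\liminf_{n\to\infty} r_n^{-2}\inf_{\tilde f}\sup_{\mathcal N_n(H,M)}\mathrm{MISE}(\tilde f)=\Gamma(v_H).$$

Both theorems concern the same estimate. Optimality in the submodels therefore costs nothing in the unrestricted model.

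The theorems rest on two lemmas. The first shows that (8) is as good as the best element of $\mathcal L$.

**Lemma 3.** *Suppose that $g$ and $1/p$ are bounded by a constant. Under (4) and (6), for large $n$,*
$$\mathrm{MISE}(\hat f)\le E\min_{u\in\mathcal L}\|u-f\|^2+C\,\frac{\log^5n}{n}.$$
*If $\pi$ is known, the last term may be replaced by $C\log^5n/(n\rho)$, with $C$ free of $\rho$.*

The second supplies the rule to be used in each cell. Call $u$ *clamped* if its derivatives of orders $0,\dots,s-1$ vanish at $0$ and $1$. Let $F_0(B)$ be the white noise minimax risk over clamped $u$ with $|u|\le B$.

**Lemma 4.** *(a) Both $B^{-\kappa}F(B)$ and $B^{-\kappa}F_0(B)$ converge to the same limit $\gamma\in(0,\infty)$.*

*(b) For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For each $\zeta>0$ some rule $\Psi$, which reads and writes only coordinates $k>s$, satisfies*
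$$E\|\Psi(\theta+\xi)-\theta\|^2\le(\gamma+\varepsilon)|u|^\kappa+C_\varepsilon+\zeta|u|^2\qquad\text{for all }u\in W^{s,q}.$$
*Here $\theta=(\theta_k)_{k>s}$ are the Legendre coefficients of $u$, and the $\xi_k$ are independent standard normal variables.*

## 4 Bandwidth Selection and Rare Verification

The cell length $1/m$ plays the role of the bandwidth. It need not be selected, because $\mathcal L$ contains all dyadic choices and can use a different one for each weight.

In particular, $\mathcal L$ contains the piecewise polynomial IPW projection estimates. Lemma 3 therefore gives $\mathrm{MISE}(\hat f)=O(r_n^2)$ uniformly over all laws with $g$, $1/p$ and $\|f^{(s)}\|$ bounded. No boundary condition on $f$ is needed.

Using several bandwidths matters most when verification is rare. If $\pi\equiv\rho\to0$ and $\mu$ stays away from $0$ and $1$, then $v_{\rm IPW}$ and $v_{\rm DR}$ are of order $1/\rho$. The corresponding kernel estimates have the rate $(n\rho)^{-2s/(2s+1)}$.

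**Corollary 5.** *Let $s'>s$ be integers and let $L\ge2$. Let $\pi$ be known and satisfy (4) with $\rho=\rho_n$, where $n\rho\ge n^{\epsilon}$ for some $\epsilon>0$. Uniformly over laws with $g\le L$, $p\ge1/L$, $\|a^{(s)}\|\le L$ and $\|b^{(s')}\|\le L$,*
$$\mathrm{MISE}(\hat f)=O\big\{n^{-2s/(2s+1)}+(n\rho)^{-2s'/(2s'+1)}\big\}.$$
*When $\pi\equiv\rho$, this is the minimax rate.*

For example, with $s=2$ and $s'=4$, about $n^{9/10}$ verifications give the complete-data rate $n^{-4/5}$. The IPW and doubly robust rate is then $n^{-18/25}$.

## 5 Examples

Assume (9), (10) and $\min b_0>0$. We drop the subscript $0$ in this section. A small perturbation with a bounded derivative of order $s+1$ has a small derivative of order $s$. A feature of the law with one extra bounded derivative therefore contributes only $o(1)$ to $\partial_t^s\eta$. This leads to three submodels.

**(a) The disease risk $\mu$ is smoother in $t$.** Here $H$ consists of the functions of $(T,\mathbf x)$ in $\mathcal C^s$. Then $AH=H$ and $w_H=\mu$, so
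$$v_H=gE[\mu^2\mid T]\le a.$$
This is at most the complete-data variance in (1). Prediction-based estimates obtain the weight $\mu$ from a correctly specified disease model, which (8) does not need.

**(b) The other group has the smoother density.** Here $H=\{h\in\mathcal C^s:E[h(1-D)\mid T]=0\}$. The closure of $AH$ is the part of the range of $A$ that is orthogonal, given $T$, to $1-w_{\rm DR}$. We have
$$gE[(1-w_{\rm DR})^2\mid T]=b+e,\qquad gE[w_{\rm DR}(1-w_{\rm DR})\mid T]=-e.$$
Hence $w_H=w_{\rm DR}+\frac{e}{b+e}(1-w_{\rm DR})$ and
$$v_H=a+\frac{be}{b+e}\le g.$$

**(c) The law of $\mathbf x$ given $(T,D)$ is smoother in $t$.** Here $H$ consists of the functions of $(T,D)$ in $\mathcal C^s$. Regressing $w_{\rm IPW}$ on $1$ and $AD$, given $T$, yields
$$v_H=\frac{a^2}{g}+\frac{(ab/g)^2}{g\operatorname{Var}(\mu\mid T)+gE[\pi\mu(1-\mu)\mid T]}.$$
This stays bounded as $\pi\to0$ wherever $\operatorname{Var}(\mu\mid T)>0$.

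For a numerical comparison, let $T$ be uniform and independent of everything else, and let $p=1/2$. Let $\mathbf x$ be a binary covariate that equals $D$ with probability $0.9$ in each group. The complete-data variance is $a=0.5$, and the formulas give the following values of $v$.

| $\pi$ | IPW | Doubly robust | (a) | (b) | (c) |
|---|---|---|---|---|---|
| 0.1 | 5 | 1.31 | 0.41 | 0.81 | 0.62 |
| 0.01 | 50 | 9.41 | 0.41 | 0.97 | 0.64 |

## 6 Discussion

The doubly robust variance is the correct benchmark when nothing but $f$ is smooth. When other parts of the law vary more slowly, the unverified subjects carry more information than that benchmark reflects. Under integrated loss this information can be used in full without specifying its source.

The exact constants are local and asymptotic, and they concern MISE rather than the error at one point. Unlike [18], we require a bounded score and a positive density. Unlike prediction-based and doubly robust methods, we always need a correct model for $\pi$. We have no closed form for $\gamma_{s,q}$ when $q>2$. The collections behind (7) were chosen to make the proofs general, and we make no claim about small samples. Membership that is missing not at random is not covered.

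## Appendix

We use three standard facts.

*Minimax theorem.* In white noise, the minimax risk over a relatively compact subset of $L^2$ is the supremum of the Bayes risks of finitely supported priors [10, Chapter 2]. Product priors then show that the minimax risk of a product of independent problems is at least the sum of their minimax risks.

*Scaling.* For a cell $I=[t_I,t_I+1/m]$, the map $u\mapsto\tilde u(x)=m^{-1/2}u(t_I+x/m)$ is an isometry from $L^2(I)$ to $L^2[0,1]$. It satisfies
$$|\tilde u|=m^{-1/\kappa}L_I,\qquad L_I=\Big(m\int_I|u^{(s)}|^q\Big)^{1/q},\tag{11}$$
with the usual meaning when $q=\infty$.

*Hölder's inequality.* Let $\sigma$ be a positive step function with value $\sigma_I$ on $I$. Since $\kappa/q+s\kappa/\alpha=1$,
$$\frac1m\sum_IL_I^\kappa\sigma_I^{2s\kappa}\le\Big(\frac1m\sum_IL_I^q\Big)^{\kappa/q}\|\sigma^2\|_\alpha^{s\kappa},\tag{12}$$
with equality when $L_I\propto\sigma_I^{2\alpha/q}$.

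### Proof of Lemma 3

Condition on $S_0$ and $S_1$. Let $\Pi$ be the projection on $\mathcal L$, and let $\hat a$ and $\hat p$ be the numerator and denominator of (8).

The conditional mean of $\hat a$ is $\Pi(gE[D\pi/\hat\pi\mid T])$. Its squared distance from $\Pi a$ is at most $C\|\hat\pi-\pi\|^2_{L^2(P)}$. Each of the $O(\log^2n)$ coefficients of $\hat a$ has variance at most $C/n_2$. By (6),
$$E\|\hat a-\Pi a\|^2\le C\log^3n/n.$$
When $\pi$ is known there is no bias, and each variance is at most $\sup g/(\rho n_2)$.

Since $1\in\mathcal L$, we have $\hat p=\max(\int\hat a,1/\log n)$ and $\int\Pi a=p$. Thus $|\hat p-p|\le\|\hat a-\Pi a\|$ once $p\ge1/\log n$. Finally,
$$\|\hat f-f\|^2=\|\Pi f-f\|^2+\hat p^{-2}\|\hat a-\Pi a+(p-\hat p)\Pi f\|^2,$$
and $\hat p^{-2}\le\log^2n$. ∎

### Proof of Lemma 4 (a)

*Step 1: clamped functions.* Clamped functions on $m$ cells can be joined into a clamped function on $[0,1]$. By (11),
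$$F_0(m^{1/\kappa}B)\ge mF_0(B).$$
Since $F_0$ is nondecreasing, $B^{-\kappa}F_0(B)$ converges to its supremum $\gamma>0$. Piecewise polynomial projection has risk at most $sm+m^{-2s}B^2$, so $\gamma<\infty$.

*Step 2: slices.* Let $U(B)$ be the set of $u$ with $|u|\le B$ whose derivatives of orders below $s$ vanish at $0$. Such $u$ satisfy $\|u\|\le B$. For $z\in\mathbb R^s$, let $U(B,z)$ be the slice on which $\int x^ku^{(s)}=z_k$ for $0\le k<s$. We claim that each nonempty slice has minimax risk at most $\gamma B^\kappa$.

Take $m=2^s$. For $0\le i<m$ let $\epsilon_i$ be $-1$ raised to the sum of the binary digits of $i$. Prouhet's identity [1] states that $\sum_i\epsilon_iQ(i)=0$ for every polynomial $Q$ of degree below $s$.

Given $u_0,\dots,u_{m-1}\in U(B,z)$, define $u\in U(m^{1/\kappa}B)$ by
$$u^{(s)}(t)=\epsilon_im^{1/\kappa}u_i^{(s)}(mt-i)\quad\text{on the $i$th cell}.$$
For $k<s$, the integral $\int(x+i)^ku_i^{(s)}(x)\,dx$ is a polynomial in $i$ of degree below $s$, determined by $z$. Hence $\int t^ku^{(s)}=0$ for $k<s$, and $u$ is clamped.

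On the $i$th cell, the rescaled $u$ equals $\epsilon_iu_i$ plus a polynomial determined by $z$. The clamped problem therefore contains $m$ independent copies of the slice problem. Its risk is at most $F_0(m^{1/\kappa}B)\le\gamma mB^\kappa$, which proves the claim. By scaling, the slice risk at noise variance $1+\varepsilon$ is at most $(1+\varepsilon)\gamma B^\kappa$.

*Step 3: polynomially many slices suffice.* Let $|u|\le B$, with $B$ a positive integer. Let $\bar u$ be $u$ minus its projection on polynomials of degree at most $s$. Without changing $\bar u$ we may take $u\in U(B)$. The projection then has norm at most $B$.

The moment vectors of $U(B)$ form a symmetric convex body in $\mathbb R^s$. It is covered by $(1+2B^3)^s$ translates of the corresponding body for $U(B^{-2})$. The polynomials of degree at most $s$ and norm at most $B$ have a $B^{-2}$-net of size $(1+2B^3)^{s+1}$. Thus $\bar u$ lies within $2B^{-2}$ of one of at most $(1+2B^3)^{2s+1}$ translated slices $U(B+1,z)$.

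For each translated slice choose an estimate whose risk at noise variance $1+\varepsilon$ is within $1$ of minimax. We may take its norm to be at most $2B+1$. Moving the signal by $2B^{-2}$ changes the law of the data by $O(B^{-2})$ in total variation, and the loss is $O(B^2)$. So one of these estimates has risk at $\bar u$ at most
$$(1+\varepsilon)\gamma(B+1)^\kappa+C.\tag{13}$$

*Step 4: selection.* We use Gaussian sample splitting [13] and penalized selection [3]. The coordinates $k\le s$ of $\bar u$ vanish, so their observations can be simulated. We may therefore assume that $Y$ has signal $\bar u$.

Let $W'$ be an independent white noise. Then $Y_1=Y+\sqrt\varepsilon W'$ and $Y_2=Y-W'/\sqrt\varepsilon$ are independent. Their noise variances are $1+\varepsilon$ and $\tau^2=1+1/\varepsilon$.

Fix an integer $B_*$. Compute from $Y_1$ the estimates of Step 3 for $B=1,\dots,B_*$, and list them as $\hat u_1,\hat u_2,\dots$ in order of $B$. Let $\hat\imath$ minimize
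$$\|\hat u_i\|^2-2\int\hat u_i\,dY_2+16\tau^2\varepsilon^{-1}\log i.$$
Fix $j$ and condition on $Y_1$. Let $N_i$ be the standardized noise of $Y_2$ in the direction $\hat u_i-\hat u_j$, with $N_i=0$ if this vector vanishes. We have
$$2\tau|N_i|\,\|\hat u_i-\hat u_j\|\le\varepsilon\|\hat u_i-\bar u\|^2+\varepsilon\|\hat u_j-\bar u\|^2+2\tau^2N_i^2/\varepsilon.$$
The definition of $\hat\imath$ then gives
$$(1-\varepsilon)\|\hat u_{\hat\imath}-\bar u\|^2\le(1+\varepsilon)\|\hat u_j-\bar u\|^2+\frac{2\tau^2}{\varepsilon}\Big\{8\log j+\sup_i(N_i^2-8\log i)_+\Big\}.$$
The supremum has expectation at most $\sum_i4i^{-4}$.

Choose $j$ as in (13), with $B=\max(1,\lceil|u|\rceil)$. Then $\log j\le C\log(2+|u|)$. Average the selected estimate over the auxiliary randomization, which does not increase its risk, and keep the coordinates $k>s$. After renaming $\varepsilon$, we obtain an estimate $\hat\theta$ with
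$$E\|\hat\theta-\theta\|^2\le(\gamma+\varepsilon)|u|^\kappa+C_\varepsilon\qquad\text{whenever }|u|\le B_*.\tag{14}$$
The constant $C_\varepsilon$ does not depend on $B_*$.

Estimating the first $s+1$ coordinates by their observations adds $s+1$ to the risk. Hence $\limsup B^{-\kappa}F(B)\le\gamma$. Since $F\ge F_0$, part (a) follows. ∎

### Proof of Lemma 4 (b)

By compactness, choose $k_1$ so that $\sum_{k>k_1}\theta_k^2\le\zeta|u|^2$ for all $u$. Let $y=\theta+\xi$, and let $y'$ keep the coordinates $s<k\le k_1$ of $y$. Let $G(y)$ be the projection of $\hat\theta(y)-y'$ on the ball of radius $2\sqrt\zeta B_*$.

If $|u|\le B_*$, then
$$\|y'+G-\theta\|\le\|\hat\theta-\theta\|+\big(\|y'-\theta\|-2\sqrt\zeta B_*\big)_+.$$
The last term is at most $\big\{(\sum_{s<k\le k_1}\xi_k^2)^{1/2}-\sqrt\zeta B_*\big\}_+$. Its second moment is at most $1$ when $B_*$ is large.

If $|u|>B_*$ and $B_*$ is large, the bound on $\|G\|$ alone gives
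$$E\|y'+G-\theta\|^2\le8\zeta B_*^2+2k_1+2\zeta|u|^2\le11\zeta|u|^2.$$

Under the law of $\xi$, the function $G$ is an $L^2$ limit of grid interpolants of the kind allowed in a rule, with the same bound on the norm. This follows from martingale convergence and the density of compactly supported continuous functions. The Gaussian likelihood ratios for $\|\theta\|\le B_*$ are bounded in $L^2$. The approximation therefore holds uniformly under the laws of $\theta+\xi$ for these $\theta$.

Choose an interpolant that adds at most $1$ to the root risk when $|u|\le B_*$. Combine this with (14) and the inequality $(x+2)^2\le(1+\varepsilon)x^2+4(1+1/\varepsilon)$. Renaming $\varepsilon$ and $\zeta$ gives (b). ∎

### Proof of Theorems 1 and 2: upper bounds

Let $(w_*,v)$ be $(w_{\rm DR},v_{\rm DR})$ in Theorem 1 and $(w_H,v_H)$ in Theorem 2. Since $H$ is closed under multiplication by smooth functions of $T$, the projection identity holds conditionally on $T$:
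$$E_0[w_Hh\mid T]=E_0[w_HAh\mid T]=E_0[w_{\rm IPW}Ah\mid T]=E_0[Dh\mid T],\qquad h\in\bar H.\tag{15}$$
It follows that $v_H\le v_{\rm IPW}$. Taking $h=1$ or $h=D$ and applying Cauchy–Schwarz gives $v_H\ge a_0^2/g_0$. So in both theorems $v$ is bounded above and away from zero.

By Lemma 3 it suffices to find $\bar a\in\mathcal L$ with $E\|\bar a-a\|^2\le r_n^2\{p_0^2\Gamma(v)+\varepsilon'\}$ for large $n$, where $\varepsilon'>0$ is arbitrary. All bounds below are uniform over the neighborhood.

*Step 1: the candidate.* Put $u=a-a_0$, so that $|u|\le p_0L+o(1)$. Make the following choices in order.

1. Fix $\varepsilon>0$, and take $c>0$ with $c(1+C_\varepsilon)\le\varepsilon$.
2. Take $\zeta=\varepsilon c^{2s}$ and the rule $\Psi$ of Lemma 4(b).
3. Take a weight $w$ such that, with $\pi_0$ in place of $\hat\pi$, $\|w-w_*\|_{L^2(P_0)}\le\varepsilon_1$. In Theorem 1 take it of the form $\varphi+V(D-\varphi)/\hat\pi$.
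4. Take a positive, rational-valued dyadic step function $\sigma$ with $\|\sigma^2-v\|_1\le\varepsilon_1$.

Here $\varepsilon_1$ will be small in terms of $c$, $\Psi$ and $M$. Choice 3 is possible because the trigonometric polynomials are dense in $L^2$ of any law of $(T,\mathbf x)$.

Let $m$ be the power of two in $[cn^{\kappa/2},2cn^{\kappa/2})$. Define
$$\bar a=\sum_I\Big\{\sum_{k\le s}Y_{I,k}^{VD/\hat\pi}\psi_{I,k}+\frac{\sigma_I}{\sqrt{n_1}}\sum_{k>s}\Psi_k\big(\sqrt{n_1}\,Y_I^w/\sigma_I\big)\psi_{I,k}\Big\}.$$
This involves finitely many fixed triples, so $\bar a\in\mathcal L$ for large $n$.

The coordinates $k\le s$ contribute at most $Cm/n_1+o(r_n^2)\le C\varepsilon r_n^2$ to the risk. It remains to treat $k>s$.

Let $\phi^\perp$ be $\phi$ minus its projection on piecewise polynomials of degree at most $s$. Taylor's formula gives
$$\|\phi^\perp\|\le m^{-s}\|\phi^{(s)}\|.\tag{16}$$
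For fixed $\phi\in W^{s,2}$, approximating $\phi^{(s)}$ by step functions improves this to $\|\phi^\perp\|=o(m^{-s})$. In particular $\|a^\perp-u^\perp\|=o(r_n)$.

*Step 2: the Gaussian risk.* Suppose first that $Y_I^w$ is Gaussian with covariance $\sigma_I^2/n_1$ times the identity, and that its mean is the vector of coefficients of $u$ on $I$. By (11), Lemma 4(b) applies on $I$ with seminorm
$$B_I=\sqrt{n_1}\,m^{-1/\kappa}L_I/\sigma_I.$$
By (12) and $q\ge2$, the risk for $u^\perp$ is at most
$$\sum_I\frac{\sigma_I^2}{n_1}\big\{(\gamma+\varepsilon)B_I^\kappa+C_\varepsilon+\zeta B_I^2\big\}
\le(\gamma+\varepsilon)n_1^{-s\kappa}|u|^\kappa\|\sigma^2\|_\alpha^{s\kappa}+C\varepsilon r_n^2.\tag{17}$$

*Step 3: the actual means.* Given $S_0$, the mean of $Y_I^w$ is the vector of coefficients on $I$ of $a_w=gE[w\mid T]$. Put $\bar w=\varphi_1+D\varphi_2+\varphi_3$. Then
$$a_w=u+a_0+\phi_0+\phi_1+\Delta,$$
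where
$$\phi_0=g_0E_0[\bar w-D\mid T],\qquad\phi_1=g_0E_0[(\bar w-D)\eta\mid T].$$
The term $\Delta$ is due to $\hat\pi$, and $E\|\Delta\|^2=o(r_n^2)$ by (6).

In Theorem 1 we have $\bar w=D$, so $\phi_0=\phi_1=0$.

In Theorem 2, $\phi_0$ is a fixed $C^s$ function by (10), so $\|\phi_0^\perp\|=o(r_n)$. The Landau–Kolmogorov interpolation inequality gives $\sup|\partial_t^j\eta|\to0$ for $j<s$. By Leibniz's rule and (10),
$$\phi_1^{(s)}=g_0E_0[(\bar w-D)h\mid T]+o(1)$$
uniformly, for some $h\in\bar H$ bounded by $M+\delta_n$. By (15), the leading term equals $g_0E_0[(w-w_H)h\mid T]$, with $\pi_0$ used in $w$. Its norm is at most $C(M+1)\varepsilon_1$.

By (16), in both theorems
$$E\|(a_w-u)^\perp\|^2\le\{C'\varepsilon_1^2+o(1)\}r_n^2,\tag{18}$$
where $C'$ does not depend on $\varepsilon_1$.

*Step 4: the actual noise.* Condition on $S_0$. Let $\xi_I$ be $\sqrt{n_1}(Y_I^w-EY_I^w)$, restricted to the finitely many coordinates read by $\Psi$. It is a sum of independent centered vectors of size $O(\sqrt{m/n})=o(1)$. Its covariance $\Sigma_I$ is bounded and satisfies
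$$\|\Sigma_I-\sigma_I^2\mathrm{Id}\|\le C'm\int_I|v_w-\sigma^2|+O(1/m),$$
where $v_w$ is computed under $P$, with $\hat\pi$.

The Lindeberg theorem and convergence of second moments show that $\xi_I$ is within $o(1)$ of $N(0,\Sigma_I)$ in the quadratic Wasserstein distance. A subsequence argument makes this uniform in $I$, $P$ and $\hat\pi$. The squared Wasserstein distance from $N(0,\Sigma_I)$ to $N(0,\sigma_I^2\mathrm{Id})$ is at most $C'\|\Sigma_I-\sigma_I^2\mathrm{Id}\|$.

Also $E\|v_w-\sigma^2\|_1\le C\varepsilon_1+o(1)$. We can therefore couple each $\xi_I$ with some $\xi_I^*\sim N(0,\sigma_I^2\mathrm{Id})$ so that
$$n_1^{-1}\sum_IE\|\xi_I-\xi_I^*\|^2\le\{C'\varepsilon_1+o(1)\}r_n^2.\tag{19}$$
The risk is a sum over cells, so dependence between cells plays no role.

The maps $\sigma_I\Psi(\cdot/\sigma_I)$ have the same Lipschitz constant as $\Psi$. By (18), (19) and Minkowski's inequality, the actual root risk exceeds the square root of (17) by at most $\{C'\sqrt{\varepsilon_1}+o(1)\}r_n$.

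Let $n\to\infty$, then $\varepsilon_1\to0$, then $\varepsilon\to0$. The resulting bound is $\gamma(p_0L)^\kappa\|v\|_\alpha^{s\kappa}=p_0^2\Gamma(v)$. ∎

### Proof of Theorems 1 and 2: lower bounds

We keep $\pi=\pi_0$ throughout, and fix $\varepsilon>0$.

*Step 1: a nearly least favorable direction.* We find a bounded $h$, belonging to $H$ in Theorem 2, such that
$$g_0E_0[Dh\mid T]=1,\qquad\|1/\mathcal I\|_\alpha\ge\|v\|_\alpha-\varepsilon,\qquad\text{where }\mathcal I=g_0E_0[(Ah)^2\mid T].\tag{20}$$
For any such $h$ the function $\mathcal I$ is bounded, and $\mathcal I\ge1/v$ by Cauchy–Schwarz.

In Theorem 1 take $h=\{\mu+(D-\mu)/\pi\}/v$. Then $Ah=w_{\rm DR}/v$ and $\mathcal I=1/v$.

In Theorem 2 take $h_j\in H$ with $Ah_j\to w_H$. By (15), both $k_j=g_0E_0[Dh_j\mid T]$ and $g_0E_0[(Ah_j)^2\mid T]$ converge to $v$ in $L^1$. By (10), $k_j\in C^s$.

Let $h^\circ\in H$ be $1$ or $D$, and let $v_->0$ be a lower bound for $v$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ below $v_-/4$ and to $1$ above $v_-/2$. Put
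$$h=\frac{\chi(k_j)h_j+\{1-\chi(k_j)\}h^\circ}{\chi(k_j)k_j+\{1-\chi(k_j)\}a_0}.$$
The denominator is a positive $C^s$ function, so $h\in H$ and the first part of (20) holds. As $j\to\infty$, the uniformly bounded functions $1/\mathcal I$ converge to $v$ in measure. The second part of (20) therefore holds for large $j$.

*Step 2: the prior.* Let $n'=(1+\varepsilon)n$ and $m=\lceil cn^{\kappa/2}\rceil$. Let $\sigma_I^{-2}$ be the average of $\mathcal I$ over $I$. Choose $L_I\propto\sigma_I^{2\alpha/q}$ with $(m^{-1}\sum_IL_I^q)^{1/q}=(1-\varepsilon)p_0L$, and put
$$B_I=\sqrt{n'}\,m^{-1/\kappa}L_I/\sigma_I.$$
For fixed $c$ and large $n$, the $B_I$ lie in a fixed bounded interval. Its lower end tends to infinity as $c\to0$. By Lemma 4(a) we can fix $c$ so that
$$F_0(\lfloor B_I\rfloor)-2\ge(\gamma-\varepsilon)B_I^\kappa\quad\text{for all }I.$$

For each of the finitely many values $B=\lfloor B_I\rfloor$, take a finitely supported prior on the clamped ball of radius $B$ with Bayes risk above $F_0(B)-1$. We may take its atoms in $C_c^\infty(0,1)$, because these functions are $L^2$-dense in that ball. We may also take it symmetric, because the Bayes risk is concave in the prior.

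Draw the $\tilde u_I$ independently from these priors, and set
$$u(t)=\sigma_I\sqrt{m/n'}\;\tilde u_I\big(m(t-t_I)\big)\quad\text{on }I.$$
Let $Z$ have law proportional to $\{1+u(T)h(Z)\}\,dP_0$. By (20),
$$f=\frac{a_0+u}{p_0+\int u}.\tag{21}$$

We have $|u|\le(1-\varepsilon)p_0L$ and $\sup|u^{(j)}|=O(m^{j-s})$ for $j\le s$. So these laws lie in $\mathcal N_n$ for large $n$. In Theorem 2, moreover, $\partial_t^s(uh)=u^{(s)}h+O(1/m)$, where $u^{(s)}h\in H$ and $1/m=o(\delta_n)$. The laws therefore lie in $\mathcal N_n(H,M)$ for some $M$ that does not depend on $n$.

*Step 3: reduction to independent cells.* By (21), $p_0f-a_0=u-f\int u$. Symmetry and independence give $E(\int u)^2=O(r_n^2/m)$. Hence an estimate $\tilde f$ yields an estimate $p_0\tilde f-a_0$ of $u$ whose root Bayes risk is at most $p_0$ times that of $\tilde f$, plus $o(r_n)$. Project this estimate on an $L^2$ ball of radius $O(r_n)$ that contains every $u$.

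Now observe a Poisson process of copies of $O$ with intensity $n'(1+u\,Ah)\,dP_0$. With probability tending to one it has at least $n$ points. Any $n$ of them, chosen at random, form a sample from the law of Step 2. The loss is $O(r_n^2)$, so the remaining event costs $o(r_n^2)$. It therefore suffices to bound the Bayes risk for $u$ in the Poisson experiment, in which the cells are independent.

*Step 4: the limit in each cell.* The cell averages of $\mathcal I$ converge to $\mathcal I$ in $L^1$. Thus $m\int_I|\sigma_I^2\mathcal I-1|\to0$ uniformly over all but $o(m)$ cells. On these cells, any two atoms satisfy
$$n'E_0\big[1_I(T)\,u(T)u'(T)(Ah)^2\big]=\int_0^1\tilde u(x)\tilde u'(x)\,\sigma_I^2\mathcal I(t_I+x/m)\,dx\longrightarrow\int_0^1\tilde u\tilde u',$$
where the prime on $u$ marks the second atom. Also $\sup|u\,Ah|\to0$.

Expanding the Poisson log-likelihood and applying the central limit theorem, we find that the finitely many likelihood ratios converge jointly in law to those of the white noise model. They are bounded in $L^2$. The Bayes risk is the expectation of a continuous function of these ratios with linear growth, so it converges too.

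Each such cell therefore eventually contributes at least $(\sigma_I^2/n')(\gamma-\varepsilon)B_I^\kappa$. Summing, and using the case of equality in (12), shows that the Bayes risk for $u$ is at least
$$(\gamma-\varepsilon)(n')^{-s\kappa}\{(1-\varepsilon)p_0L\}^\kappa\|1/\mathcal I\|_\alpha^{s\kappa}-o(r_n^2).$$
Divide by $p_0^2r_n^2$, use (20), and let $\varepsilon\to0$. This gives the lower bound $\Gamma(v)$. ∎

### Proof of Corollary 5

For large $n$, the space $\mathcal L$ contains the following two piecewise polynomial projection estimates of degree $s'$.

* The first has weight $1$ and $m\asymp n^{1/(2s+1)}$. It estimates $g$ with risk $O(m^{-2s}+m/n)$.
* The second has weight $V(1-D)/\pi$ and $m'\asymp(n\rho)^{1/(2s'+1)}$. It estimates $b$ with risk $O\{(m')^{-2s'}+m'/(n\rho)\}$.

Their difference estimates $a$. The remainder in Lemma 3 is negligible because $n\rho\ge n^\epsilon$. This proves the upper bound.

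For the lower bound let $\mathbf x$ be independent of everything else. Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, a small constant $c$, and
$$u=cm^{-r}\sum_I\pm\psi\big(m(t-t_I)\big).$$
Consider two families.

* Take $(a,b)=(\frac12+u,\frac12)$ with $r=s$. Changing one sign gives a Kullback–Leibler divergence of order at most $c^2nm^{-2s-1}$.
* Take $(a,b)=(\frac12+u,\frac12-u)$ with $r=s'$. Now $g$ is fixed, so only verified subjects are informative. The divergence is of order at most $c^2n\rho\,m^{-2s'-1}$.

Both families lie in the stated class. Choose $m\asymp n^{1/(2s+1)}$ in the first and $m\asymp(n\rho)^{1/(2s'+1)}$ in the second. The divergences are then bounded, and Assouad's lemma [19, Theorem 2.12] gives a risk of order at least $m^{-2r}$ in each family. These are the two terms of the rate. ∎
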